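# A CRITERION OF PATH CONTROLLABILITY FOR NEUTRAL TYPE SYSTEMS WITH ONE CONTROLLED NEUTRAL COEFFICIENT AND SLOWLY GROWING DRIFT

Claude

*Autonomous unpublished manuscript*

Let $V$ be a compact metric space and $A(v)$ a real $n\times n$ matrix depending continuously on $v\in V$. Put $\mathcal A=A(V)$. Let $\mathcal A^k$ be the set of products of $k$ matrices from $\mathcal A$, and let
$$\lambda=\lim_{k\to\infty}\max_{P\in\mathcal A^k}\|P\|^{1/k}=\inf_k\max_{P\in\mathcal A^k}\|P\|^{1/k}$$
be the joint spectral radius. Denote by $\mathcal N$ the subspace spanned by the ranges of the differences $A-A'$, $A,A'\in\mathcal A$. The letters $p,\psi,\chi$ stand for row vectors.

Let $\eta:\mathbb R\to\mathbb R$ be continuously differentiable and $\tau:\mathbb R\to\mathbb R$ continuous, with
$$0<\dot\eta(t)\le d,\qquad 0<h_0\le t-\eta(t)\le h\le r,\qquad t-r\le\tau(t)\le t.$$
Put $\sigma=\eta^{-1}$. An initial moment $t_0$ determines the steps $I_k=(\sigma^{k-1}(t_0),\sigma^k(t_0)]$, $k\ge0$. We write $k(t)=k$ for $t\in I_k$.

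The drift $f:\mathbb R\times\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is subject to two requirements:

1) $f(t,x_1,x_2)$ is measurable in $t$ and locally Lipschitz in $(x_1,x_2)$, with Lipschitz constants locally integrable in $t$;

2) $|f(t,x_1,x_2)|\le G+\ell(|x_1|+|x_2|)$ for some constants $G,\ell\ge0$.

Given $x_0\in\mathbb R^n$ and $\varphi\in C^1[t_0-r,t_0]$, consider the problem
$$\dot x(t)=A(v(t))\dot x(\eta(t))+f\big(t,x(t),x(\tau(t))\big),\qquad t\ge t_0,\tag{1}$$
$$x(t)=\varphi(t),\quad t<t_0,\qquad x(t_0)=x_0.\tag{2}$$
This is the equation of [1] with its second control $u$ fixed and absorbed in $f$. Only the neutral coefficient is controlled.

**Definition 1.** A *control* is a measurable function $v$ with values in $V$. It is a *step control* if it is piecewise constant. The corresponding *solution* is the unique function that satisfies (2), is locally absolutely continuous for $t\ge t_0$, and satisfies (1) almost everywhere.

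**Definition 2.** The function $\varphi$ is *active* if, for each $t\in[\eta(t_0),t_0]$, the vector $A(v)\dot\varphi(t)$ is not constant in $v$. When $f\equiv0$, we ask only that $\dot\varphi(t)\ne0$ on this interval.

**Definition 3.** Equation (1) is *path controllable* from $(t_0,x_0,\varphi)$ if for every $L>0$ there is $T>t_0$ with the following property. For every $t_1>T$, every $\varepsilon>0$ and every $y:[T,t_1]\to\mathbb R^n$ with $|y(T)|+\operatorname{Lip}y\le L$, some control gives
$$|x(t)-y(t)|<\varepsilon\quad(T\le t\le t_1),\qquad x(t_1)=y(t_1).\tag{3}$$

Thus, after a waiting time, a bounded and possibly scalar control has to make all $n$ coordinates follow a prescribed path. The following conditions decide when this is possible.

**(a)** For every $z\ne0$ there is $k\ge1$ such that $\mathcal A^kz$ spans $\mathbb R^n$.

**(b)** No closed convex cone $K$, other than $\{0\}$ and $\mathbb R^n$, satisfies $\mathcal AK\subset K$ or $\mathcal AK\subset-K$.

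**(c)** $\lambda>1$.

**(d)** $\mathcal N=\mathbb R^n$.

**Theorem 1.** *The following statements are equivalent.*

(I) *Conditions* (a)–(d) *hold.*

(II) *There is $\kappa>0$ such that, for every drift with $\ell h\le\kappa$, equation* (1) *is path controllable from all initial data with active $\varphi$.*

(III) *For $f\equiv0$, equation* (1) *is path controllable from the data $t_0=0$, $x_0=0$, $\varphi(t)=tz$, for every $z\neq0$.*

The next theorem gives the rate. It also shows that (d) is not needed to reach points.

**Theorem 2.** *Let* (a)–(c) *hold. There is $\kappa>0$, depending only on $\mathcal A$ and $d$, with the following property. If $\ell h\le\kappa$ and $\varphi$ is active, then there are $c>0$ and $T_*$ such that for all $T\ge T_*$:*

(i) *every point $x_1$ with $|x_1|\le c\lambda^{k(T)}$ equals $x(T)$ for some step control;*

(ii) *if* (d) *also holds, then* (3) *is achieved by a step control whenever $t_1>T$, $\varepsilon>0$ and $|y(T)|+\operatorname{Lip}y\le c\lambda^{k(T)}$.*

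*If $\ell=0$, the rate is exact: all controls give $|x(T)|\le C\lambda^{k(T)}$.*

The inequality $\ell h\le\kappa$ admits every bounded drift, however large. It also admits every drift of linear growth once $h$ is small, $d$ being fixed. For bounded $f$ and $\eta(t)=t-h$, Theorem 2 determines the value of the time-optimal problem up to a bounded error. The infimum of the times needed to reach $x_1$ is
$$h\,\frac{\log|x_1|}{\log\lambda}+O(1),\qquad |x_1|\to\infty.$$

The controls above produce large velocities. These can be removed afterwards if some product contracts, however unstable the drift is at the equilibrium.

**Theorem 3.** *Assume the hypotheses of Theorem* 2(ii). *Let $|f(t,x_1,x_2)|\le\ell_1(|x_1|+|x_2|)$ for some $\ell_1$, which may be arbitrarily large, and let some product of matrices from $\mathcal A$ have spectral radius less than $1$. Then there are $C,\omega>0$ such that, for every $t_1>t_0$, some step control depending on $t_1$ gives*
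$$|x(t)|+|\dot x(t)|\le Ce^{-\omega(t-t_0)}\quad\text{for almost all }t\in[t_0,t_1].$$

In [1] the initial function is also chosen. Its values are restricted to a set $M$, and its derivative is free. In that case the analogue of (d) suffices by itself, with no waiting time and no growth restriction.

**Theorem 4.** *Let $J$ be a compact interval, let $O\subset\mathbb R^n$ be open, and let $M\subset O$ have an interior point. Replace $A(v)$ in* (1) *by a matrix $A(t,v)$ continuous on $J\times V$, where $V$ need not be compact. Let $f$ be defined on $J\times O^2$, satisfy* 1), *and have an integrable majorant on each compact subset of $O^2$. Suppose that $pA(t,v)$ is not constant in $v$, for each $t\in J$ and $p\ne0$.*

*Then for all $t_0<t_1$ in $J$, every continuous $y:[t_0,t_1]\to O$ and every $\varepsilon>0$, there are a $C^1$ function $\varphi$ with values in $M$ and a step control such that the solution with $x_0=y(t_0)$ satisfies* (3) *with $T=t_0$.*

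The problem of [1] is to minimize $q^0(t_0,t_1,x_0,x(t_1))$ subject to $q^i(t_0,t_1,x_0,x(t_1))=0$, $i=1,\dots,l$. Under the hypotheses of Theorem 4, with $O$ connected, $x(t_1)$ may be replaced by a free variable $x_1\in O$. The resulting finite-dimensional problem has the same infimum, and either problem has a global minimizer exactly when the other does.

**Corollary.** *Let $A(v)=A_0+vB$ with scalar $v$. For all pairs $(A_0,B)$ outside a proper algebraic subset, every $\varphi$ with nowhere vanishing derivative is active, and the following holds.*

*If the spectral radius of $A_0$ exceeds $1$ and is not the modulus of a real eigenvalue, then* (a)–(d) *hold for $V=\{0,\epsilon\}$ with any $\epsilon\ne0$.*

*If that radius is less than $1$, or if $A_0$ has a simple real eigenvalue exceeding the others in modulus, then* (b) *or* (c) *fails for $V=[-\epsilon,\epsilon]$ with small $\epsilon>0$.*

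In the first case a two-valued scalar control of arbitrarily small amplitude steers all $n$ coordinates along any Lipschitz path, against any bounded drift.

The restrictions in (II) cannot be dropped. If $\varphi$ is constant and $f\equiv0$, the control has no effect. As for $\ell h$, take
$$\dot x(t)=v(t)\dot x(t-1)+4x(t),\qquad |v|\le2,\quad t_0=0,\quad x_0=1,\quad\varphi(t)=e^{4t}.$$
Here (a)–(d) hold. As long as $x(t)\ge6x(t-1)$, the equation propagates the bounds $2x\le\dot x\le6x$. These give $x(t)\ge e^2x(t-1)>6x(t-1)$. Hence $x(t)\ge e^{2t}$ for every control.

The note [1] describes local optima and subjects $v$ to a linearized inequality. Later work on neutral optimal problems gives further necessary conditions [2] and existence theorems [3]. The theorems above concern the prior, global question of what the coefficient control can attain. Controllability criteria are known for neutral and difference equations with additive controls [4, 5]. Switched coefficients have been studied for stability [6], where the joint spectral radius also appears. For a class of ordinary bilinear systems, controllability is equivalent to the absence of invariant cones in the exterior powers of $\mathbb R^n$ [7]. We know of no earlier criterion for control through the neutral coefficient.

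The proofs rest on one observation. Along each chain $s,\sigma(s),\sigma^2(s),\dots$ the velocity obeys a discrete recursion, and different chains are controlled independently. The state sees only the average over neighbouring chains. The control can therefore build up a large velocity with small average, and draw on it later.

Several ideas are borrowed. Condition (a) is a real analogue of primitivity in [8]. Lemma 1 combines the use of an averaged matrix to detect invariant cones [9] with Birkhoff's contraction argument [10]. Lemma 3 adapts Gamkrelidze's approximation lemma [11] to chains. The treatment of the drift by a fixed point follows [12]. The main new step is Lemma 2.

In Lemmas 1 and 2 we assume (a)–(c) and fix a matrix $A_0\in\mathcal A$. There $c,C$ denote positive constants that depend only on $\mathcal A$ and $A_0$ and may change from line to line.

**Lemma 1.** *There is $N\ge1$ such that, for all $p$ and $z$,*
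$$\max_{P\in\mathcal A^k}pPz\ge c\lambda^k|p||z|\qquad(k\ge N),\tag{4}$$
$$c\lambda^k|p|\le\max_{P\in\mathcal A^k}|pP|\le C\lambda^k|p|\qquad(k\ge0).\tag{5}$$

It is essential that (4) has no absolute value on the left.

*Proof.* By (a), the ranges of the matrices in $\mathcal A$ span $\mathbb R^n$. So if $\mathcal A^kz$ spans $\mathbb R^n$, then so does $\mathcal A^{k+1}z$. By compactness of the sphere, there is $m$ such that $\mathcal A^mz$ spans $\mathbb R^n$ for all $z\ne0$.

Take a probability measure with support $\mathcal A$ and mean $\bar A$. If $P$ is a product of $m$ independent samples, then
$$\mathsf EP=Q:=\bar A^m,\qquad \mathsf E|pPz|\ge c|p||z|.$$

We claim that, for some $N_1$, none of the sets $\mathcal A^{N_1}z$, $z\ne0$, lies in a half-space $\{x:px\ge0\}$, $p\ne0$. Suppose the contrary. The unit vectors $z$ for which $\mathcal A^kz$ lies in such a half-space form nonempty compact sets. These decrease with $k$, because for each $p\ne0$ some $pA$ is nonzero. Take $z$ in their intersection, and let $K_j$ be the closed convex cone generated by $\mathcal A^jz$. Then $\mathcal AK_j\subset K_{j+1}$, and every dual cone $K_j^*$ is nonzero.

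For $a\in K_j$ and $p\in K_{j+m}^*$ we have $pQa=\mathsf E|pPa|\ge c|p||a|$. Put $\theta=c/\|Q\|\le1$. It follows that, for $a,b\in K_j$,
$$|Qa|\ge c|a|,\qquad \theta|a|\le|a+b|,\qquad Qa+e\in K_{j+m}\ \text{ if }|e|\le c|a|.\tag{6}$$
In particular, $u=Qz$ is interior to $K_m$, and $Q^iu\ne0$ for all $i$.

Fix $x\in\mathbb R^n$. We construct nested intervals $[\alpha_i,\beta_i]$ such that
$$a_i=Q^i(x-\alpha_iu)\quad\text{and}\quad b_i=Q^i(\beta_iu-x)$$
belong to $K_{(i+1)m}$. The first exists because $u$ is interior. Since $a_i+b_i=(\beta_i-\alpha_i)Q^iu$, one of $a_i,b_i$ has norm at least $\frac12(\beta_i-\alpha_i)|Q^iu|$. By the last part of (6), the corresponding endpoint can be moved inwards by $\frac\theta2(\beta_i-\alpha_i)$ at the next stage. The intervals shrink to a point $\alpha$. The second part of (6) gives
$$|Q^i(x-\alpha u)|\le(1+\theta^{-1})(\beta_i-\alpha_i)|Q^iu|=o(|Q^iu|).$$
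Therefore $\Pi=\{x:|Q^ix|=o(|Q^iu|)\}$ is a hyperplane not containing $u$. It is invariant under $\bar A$, which commutes with $Q$. Writing $\Pi=\ker p_*$, we obtain $p_*\bar A=\xi p_*$ with real $\xi$.

No interior point $x$ of a cone $K_j$ lies in $\Pi$. Indeed, $x\pm\epsilon u\in K_j$ for small $\epsilon>0$, so (6) gives $\theta|Q^i(x+\epsilon u)|\le2|Q^ix|$. Thus $x\in\Pi$ would imply $u\in\Pi$.

For $j\ge m$ the cone $K_j$ has interior, on which $p_*$ therefore has a constant sign $s_j$. As $Qu$ is interior to $K_{2m}$, we have $\xi\ne0$. From $\bar AK_j\subset K_{j+1}$ we get $s_{j+1}=s_j\operatorname{sgn}\xi$. The closed convex cone $K$ generated by all $s_jK_j$, $j\ge m$, is nonzero, lies in $\{p_*x\ge0\}$, and satisfies $\mathcal AK\subset(\operatorname{sgn}\xi)K$. This contradicts (b) and proves the claim.

By compactness, there is $c_1>0$ such that
$$\max_{P\in\mathcal A^{N_1}}pPz\ge c_1|p||z|.\tag{7}$$
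Let $\rho_k=\max_{\mathcal A^k}\|P\|\ge\lambda^k$. For $k\ge N=2N_1$, take $P\in\mathcal A^{k-N}$ of maximal norm. Two uses of (7) give $P',P''\in\mathcal A^{N_1}$ with
$$|pP'P|\ge c_1\rho_{k-N}|p|,\qquad pP'PP''z\ge c_1^2\rho_{k-N}|p||z|.$$
This proves (4), and the lower bound in (5) for $k\ge N$. For $k<N$ that bound follows by splitting a product of length $N$.

Inequality (7) also gives $\rho_{k+N_1+l}\ge c_1\rho_k\rho_l$. Iteration yields $\lambda^{k+N_1}\ge c_1\rho_k$, which is the upper bound in (5). ∎

Put $\mu=\sqrt\lambda$. Given $z_0,g_1,g_2,\ldots\in\mathbb R^n$ and a finitely supported sequence $p_1,p_2,\dots$, associate with each word $A_1,A_2,\ldots\in\mathcal A$ the quantities
$$z_k=A_kz_{k-1}+g_k,\qquad F=\sum_{k\ge1}p_kz_k.$$
Maxima of $F$ are taken over all words.

**Lemma 2.** *There are $c_0>0$ and $C_0\ge1$, depending only on $\mathcal A$ and $A_0$, with the following property. Let $\gamma_k=\Gamma\mu^k$, $|z_0|\le\Gamma$ and $|g_k|\le\gamma_k$. Let $0<\delta\le\operatorname{diam}\mathcal Az_0$; if all $g_k$ vanish, $0<\delta\le|z_0|$ suffices. Let $b_0=0$ and $b_k=A_0b_{k-1}+w_k$, where*
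$$w_k\in\mathcal N,\qquad w_k=0\ \ (k\le N+1),\qquad\sum_k\lambda^{-k}|w_k|\le c_0\delta.$$
*Then*
$$\max F\ge\sum_kp_kb_k-C_0\sum_k\gamma_k|p_k|.$$

*Proof.* Put $E=\sum\gamma_k|p_k|$. Define the adjoint sequence by $\psi_k=p_k+\psi_{k+1}A_{k+1}$, with $\psi_k=0$ for large $k$. For every $j\ge1$,
$$F=\sum_{k<j}p_kz_k+\psi_jz_j+\sum_{k>j}\psi_kg_k.\tag{8}$$
The vectors $z_k$, $k\le j$, depend only on the head $A_1,\dots,A_j$. The vectors $\psi_k$, $k\ge j$, depend only on the remaining tail. Let $S_k=\max|\psi_k|$, and let $D_k\le2S_k$ be the diameter of the set of values of $\psi_k$.

*Step 1: the last sum in* (8). Let $k\ge j$. Two words with the same letters $A_{j+1},\dots,A_k$ give $\psi_j-\psi_j'=(\psi_k-\psi_k')A_k\cdots A_{j+1}$. Hence (5) implies
$$D_j\ge c\lambda^{k-j}D_k.$$
Put $\pi_k=|p_k|+\dots+|p_{k+N-1}|$. Then
$$|\psi_k-\psi_{k+N}A_{k+N}\cdots A_{k+1}|\le C\pi_k.$$
By (4), applied to $z$ and $-z$, the set $\psi\mathcal A^N$ has diameter at least $c|\psi|$. Thus $S_{k+N}\le C(D_k+\pi_k)$, and then also $S_k\le C(D_k+\pi_k)$. Since $\mu<\lambda$ and $\sum\gamma_k\pi_k\le NE$, summation gives
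$$\sum_{k>j}\gamma_kS_k\le C_1(\gamma_jS_j+E).\tag{9}$$

*Step 2: the range of $F$ is nearly symmetric.* We prove that
$$\max F\ge c\max|F|-CE.\tag{10}$$
Let $R>1$ be a constant, chosen below. If $\max|z_k|<R\gamma_k$ for all $k$, then $|F|\le RE$ and (10) holds.

Otherwise let $i\ge1$ be the first index with $\max|z_i|\ge R\gamma_i$, and put $j=i+N$. Every word satisfies $|z_k|\le CR\gamma_k$ for $k\le j$. Choose a tail with $|\psi_j|=S_j$. Choose the first $i$ letters so that $|z_i|\ge R\gamma_i$, and the next $N$ letters by (4). Then
$$\psi_jz_j\ge(cR-C)\gamma_jS_j,$$
with $c,C$ independent of $R$. Fix $R$ so that $cR-C\ge C_1+1$. Now (8) and (9) give
$$\max F\ge\gamma_jS_j-CE,\qquad\max|F|\le C(\gamma_jS_j+E),$$
and (10) follows.

*Step 3: the range of $F$ is large.* Let $j\ge N+1$, and combine two heads with two tails. By (8), the alternating sum of the four values of $F$ equals $(\psi_j-\psi_j')(z_j-z_j')$. If the heads differ only in the first letter, then $z_j-z_j'=P(A_1-A_1')z_0$, with $P\in\mathcal A^{j-1}$ arbitrary. So (4) gives
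$$\max|F|\ge c\delta\lambda^jD_j.\tag{11}$$
If all $g_k$ vanish, we may instead take $z_j=Pz_0$ and $z_j'=P'z_0$ with arbitrary $P,P'\in\mathcal A^j$. Applying (4) to $\pm(\psi_j-\psi_j')$ gives (11) for $\delta\le|z_0|$.

Finally, let $\psi_k^0$ correspond to the constant word $A_0,A_0,\dots$. The space $\mathcal N$ has a basis of vectors of the form $(A-A')e$. Hence
$$|\psi_k^0w_k|\le C|w_k|\max_{A,A'}|\psi_k^0(A-A')|\le C|w_k|D_{k-1}.$$
By (11),
$$\sum p_kb_k=\sum\psi_k^0w_k\le Cc_0\max|F|.$$
For small $c_0$, the lemma follows from (10). ∎

For $g\in L^1[t_0,t_1]$, denote by $x[v,g]$ the solution of (1), (2) on $[t_0,t_1]$ with $f$ replaced by $g(t)$. Let $\mathcal R(g)$ be the closed convex hull in $C[t_0,t_1]$ of the functions $x[v,g]$, where $v$ runs over the step controls.

**Lemma 3.** *Let $Y$ be a compact metric space and $\xi\mapsto g_\xi$ a continuous map from $Y$ to $L^1$. Let $\mathcal O\subset Y\times C[t_0,t_1]$ be open. Suppose that each section $\mathcal O_\xi$ is convex and meets $\mathcal R(g_\xi)$. Then there are step controls $v_\xi$ such that $x[v_\xi,g_\xi]$ belongs to $\mathcal O_\xi$ and depends continuously on $\xi$.*

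*Proof.* Each $\mathcal O_\xi$ contains a finite convex combination of functions $x[v,g_\xi]$. The same controls and coefficients work for nearby $\xi$. A partition of unity therefore gives step controls $v_1,\dots,v_q$ and continuous weights $\alpha_i(\xi)\ge0$, with sum $1$, such that
$$\bar x_\xi=\sum_i\alpha_i(\xi)\,x[v_i,g_\xi]\in\mathcal O_\xi.$$

Divide $I_0$ into $\nu$ equal intervals. Divide each of these into $q$ consecutive pieces in the proportions $\alpha_i(\xi)$. Let $\Omega_i$ be the union of the $i$-th pieces and their images under all $\sigma^k$. Put $v_\xi=v_i$ on $\Omega_i$. Since $\Omega_i$ consists of whole chains,
$$\dot x[v_\xi,g_\xi]=\sum_i1_{\Omega_i}\,\dot x[v_i,g_\xi].$$
This expression is continuous in $\xi$ with values in $L^1$.

As $\nu\to\infty$, the functions $1_{\Omega_i}-\alpha_i(\xi)$ tend to zero weakly* in $L^\infty$, uniformly in $\xi$. To see this, pull a test function back to $I_0$ and approximate it by continuous functions. The functions $1_{[t_0,t]}\dot x[v_i,g_\xi]$, for all $t$ and $\xi$, form a compact subset of $L^1$. Hence $x[v_\xi,g_\xi]\to\bar x_\xi$ uniformly in $t$ and $\xi$. The graph of $\bar x$ is a compact subset of $\mathcal O$, so a large $\nu$ suffices. ∎

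**Proof of Theorem 2.** We treat (i) and (ii) together. In case (i) put $t_1=T$ and $y(T)=x_1$.

*Step 1: a velocity with prescribed integral.* The subspace $\sum_{j<n}A_0^j\mathcal N$ is invariant under $A_0$ and contains $\mathcal N$, so it is invariant under $\mathcal A$. It is nonzero, since (4) excludes a one-point set $\mathcal A$. By (a) it equals $\mathbb R^n$. Choose linear maps $U_j:\mathbb R^n\to\mathcal N$ with $\sum_{j<n}A_0^jU_j=I$.

For $\zeta\in\mathbb R^n$, define $w_\zeta$ on $(\eta^n(T),T]$ by the triangular system
$$\sum_{i=0}^{n-1-j}(\eta^i)'(s)\,w_\zeta(\eta^{i+j}(s))=\frac{U_j\zeta}{T-\eta(T)},\qquad 0\le j<n,\quad s\in(\eta(T),T].$$
Its diagonal entries equal $1$, and its solution takes values in $\mathcal N$. Put $b_\zeta=0$ for $t\le\eta^n(T)$, and $b_\zeta=A_0b_\zeta\circ\eta+w_\zeta$ on $(\eta^n(T),T]$. The substitutions $t=\eta^i(s)$ give
$$\int_{\eta^n(T)}^Tb_\zeta=\zeta,\qquad\int_{\eta^n(T)}^T|b_\zeta|\le C_2|\zeta|,\qquad|b_\zeta|\le C_2|\zeta|/h_0,\tag{12}$$
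where $C_2$ depends only on $\mathcal A$, $A_0$ and $d$.

*Step 2: the constants.* Put
$$\Theta=\frac{hC_0\mu}{\mu-1},\qquad\Theta_1=(2+3C_2\mu^n)\Theta,\qquad\kappa=\frac h{4\Theta_1}.$$
The number $\kappa$ does not depend on $h$. Let $\delta>0$ be the minimum over $[\eta(t_0),t_0]$ of $\operatorname{diam}\mathcal A\dot\varphi(t)$, or of $|\dot\varphi(t)|$ if $f\equiv0$. For a number $\epsilon_0>0$ fixed in Step 3, put
$$\Gamma=\epsilon_0\mu^{k(T)},\qquad\gamma(t)=\Gamma\mu^{k(t)},\qquad H=\gamma(T)=\epsilon_0\lambda^{k(T)}.$$
Then $C_0\int_{t_0}^t\gamma\le\Theta\gamma(t)$. Choose $T_*$ so that, for $T\ge T_*$,
$$k(T)\ge N+n+2,\qquad\Gamma\ge2G+\max|\dot\varphi|,\qquad\Theta\Gamma\ge1+|x_0|+\max|\varphi|.$$
It suffices to treat $\varepsilon\le1$ and paths with $|y(T)|\le\Theta H$, $|\dot y|\le H$.

*Step 3: the convexified problem.* For $|\zeta|\le3\Theta H$, let $\mathcal B_\zeta$ be the convex set of Lipschitz functions $x$ with $x(t_0)=x_0$ and
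$$|\dot x-b_\zeta|\le C_0\gamma\ \text{ on }[t_0,T],\qquad\dot x=\dot y\ \text{ on }(T,t_1].$$
We claim that $\mathcal B_\zeta$ meets $\mathcal R(g)$ whenever $|g|\le\gamma$. If $f\equiv0$, we need and claim this only for $g=0$.

Take $\chi\in L^2[t_0,t_1]$. Put $b=b_\zeta$ for $t\le T$, and
$$b=\dot y+C_0\gamma\,\chi^{\top}/|\chi|\quad\text{on }(T,t_1],$$
where the quotient is zero if $\chi=0$. The function $w=b-A_0b\circ\eta$ takes values in $\mathcal N$. This holds by construction up to $T$, and by (d) afterwards.

Moreover, $w$ vanishes for $t\le\eta^n(T)$, and (12) gives $|w|\le C_3\gamma$. Consequently
$$\sum_k\lambda^{-k}\operatorname*{ess\,sup}_{I_k}|w|\le C_3\Gamma\sum_{k\ge k(T)-n}\mu^{-k}=C_4\epsilon_0.$$
Here $w$, like $g$ and $\chi$, is extended by zero beyond $t_1$. The constants $C_3,C_4$ are independent of $T,t_1,y,\zeta,\chi$ and $\epsilon_0$. Fix $\epsilon_0=c_0\delta/C_4$.

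For almost every $s\in I_0$, apply Lemma 2 with
$$z_0=\dot\varphi(s),\quad g_k=g(\sigma^k(s)),\quad w_k=w(\sigma^k(s)),\quad p_k=\chi(\sigma^k(s))\,(\sigma^k)'(s).$$
A control amounts to a measurable choice of a word for each $s$, and $\int\chi\,\dot x[v,g]=\int_{I_0}F\,ds$. The function $F$ is continuous in the word, measurable in $s$, and has an integrable majorant. Hence $\int\max F\,ds$ is approached by choices with finitely many values, and therefore by step controls. We obtain
$$\sup_v\int_{t_0}^{t_1}\chi\,\dot x[v,g]\ \ge\ \int_{t_0}^{t_1}\big(\chi b-C_0\gamma|\chi|\big)\ =\ \min_{x\in\mathcal B_\zeta}\int_{t_0}^{t_1}\chi\dot x.$$
The derivatives of the functions in $\mathcal B_\zeta$ form a weakly compact convex subset of $L^2$. By the separation theorem, this set meets the closed convex hull of the velocities $\dot x[v,g]$. Integration proves the claim.

*Step 4: the fixed point.* Let $L_*$ bound $|\dot x[v,g]|$ on $[t_0,t_1]$ for all $v$ and all $|g|\le\gamma$. Let $Y$ be the compact convex set of pairs $(x,\zeta)\in C[t_0,t_1]\times\mathbb R^n$ with
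$$x(t_0)=x_0,\qquad\operatorname{Lip}x\le L_*,\qquad|x|\le\Theta_1\gamma,\qquad|\zeta|\le3\Theta H.$$
Extend $x$ by (2) and put $g_x(t)=f(t,x(t),x(\tau(t)))$. The map $x\mapsto g_x$ is continuous into $L^1$. Since $\ell h\le\kappa$,
$$|g_x|\le G+2\ell\Theta_1\gamma\le\gamma.$$

The set $\mathcal B_\zeta$ is a translate of $\mathcal B_0$ by a function linear in $\zeta$. So Lemma 3 applies to its open $\varepsilon/2$-neighbourhoods. It gives a continuous map $(x,\zeta)\mapsto x'=x[v_{x,\zeta},g_x]$ with $\operatorname{dist}(x',\mathcal B_\zeta)<\varepsilon/2$. Put
$$\zeta'=\zeta-x'(t_1)+y(t_1).$$
On the support of $b_\zeta$ we have $H\le\mu^n\gamma$, and after $T$ we have $|\dot y|\le C_0\gamma$. Hence (12) gives
$$|x'(t)|\le1+|x_0|+\Theta\gamma(t)+3C_2\mu^n\Theta\gamma(t)\le\Theta_1\gamma(t),$$
$$|\zeta'|\le1+|x_0|+\Theta H+|y(T)|\le3\Theta H.$$
Thus $(x,\zeta)\mapsto(x',\zeta')$ maps $Y$ continuously into itself, and Schauder's theorem gives a fixed point. At this point $x$ solves (1), (2) with a step control, and $x(t_1)=y(t_1)$. On $[T,t_1]$ the difference $x-y$ stays at distance less than $\varepsilon/2$ from a constant. This gives (3).

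If $\ell=0$, the upper bound in (5) yields $|\dot x|\le C\lambda^k$ on $I_k$ for all controls. Summation gives the last assertion. ∎

**Proof of Theorem 1.** Theorem 2 shows that (I) implies (II), and (III) is a special case of (II).

Assume (III). Take $|z|=1$, $L=3$, the corresponding $T$, and a step $I_k\subset[T,\infty)$. On this step $\dot x\in\mathcal A^kz$. Following the paths $y=(t-T)e$, $|e|\le3$, and averaging $\dot x$ over $I_k$, we find that the compact set $\operatorname{conv}\mathcal A^kz$ contains the ball $|e|\le3$. This gives (a). It also gives (b), since otherwise $\mathcal A^kz$ would lie in $K$ or in $-K$ for $z\in K$.

Further, some product $P$ satisfies $|Pz|\ge3$. By compactness of the sphere, there is $m$ such that the norm of every vector is at least doubled by a product of length at most $m$. Hence $\lambda\ge2^{1/m}$, which is (c).

If (d) fails, there is a unit row $p$ such that $pA=pA_0$ for all $A\in\mathcal A$. Every solution then satisfies $p\dot x(t)=pA_0\dot x(\eta(t))$. On a fixed interval the velocities are bounded independently of the control. Uniform convergence of solutions therefore implies weak* convergence of velocities, and the identity passes to the limit. It is violated by the path with $\dot y=p^\top$ on $I_{k+1}$ and $\dot y=0$ elsewhere. This contradicts (III). ∎

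**Proof of Theorem 3.** Take $T=T_*$ and $T_1=\sigma^j(t_0)\ge T+r$. We may assume $t_1>T_1$. Theorem 2 gives step controls on $[t_0,T_1]$ with $|x|<\varepsilon$ on $[T,T_1]$. By 2), both $|x|$ and $|\dot x|$ are bounded on $[t_0,T_1]$ independently of $\varepsilon$. So $\dot x\to0$ weakly* on $I_j$ as $\varepsilon\to0$.

After $T_1$, apply the factors of the given product cyclically, one on each step. Every product of $i$ consecutive factors has norm at most $C\vartheta^i$, where $0<\vartheta<1$. Iteration of (1) gives, on $I_{j+i}$,
$$\dot x(t)=P_i\,\dot x(\eta^i(t))+e(t),\qquad\|P_i\|\le C\vartheta^i,\qquad|e(t)|\le C\ell_1\max_{[T,t]}|x|.$$
The first term tends to zero weakly* on $[T_1,t_1]$, so its primitive tends to zero uniformly. Gronwall's inequality gives $\max_{[T,t_1]}|x|\to0$ as $\varepsilon\to0$.

For small $\varepsilon$ we therefore have $|x|+|\dot x|\le C\vartheta^i$ on $I_{j+i}\cap[T_1,t_1]$, with $C$ independent of $t_1$. It remains to note that $i\ge(t-T_1)/h$. ∎

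**Proof of Theorem 4.** By compactness of $J$ and of the unit sphere, we may replace $V$ by a finite subset for which
$$\max_{v,v'}\big|p\big(A(t,v)-A(t,v')\big)\big|\ge c|p|\qquad(t\in J).$$
We may assume that $y$ is Lipschitz, that its closed $\varepsilon$-neighbourhood lies in $O$, and that $M$ contains the closed $\varepsilon$-ball about a point $a$. Let $\beta\in L^1$ majorize $|f|$ when its state arguments lie in these sets. For $|\zeta|\le\varepsilon/2$ put
$$y_\zeta(t)=y(t)+\zeta\,\frac{t-t_0}{t_1-t_0},$$
and let $L$ bound all $|\dot y_\zeta|$.

Regard $z_0=\dot\varphi$ on $I_0$ as a further measurable control, with $|z_0(s)|\le\varrho(s)$. Take $\varphi=a$ to the left of $I_0$, and $\varphi$ constant to its right. On each chain, stopped at $t_1$, add the term $p_0z_0$ to $F$. Then
$$F=\psi_0z_0+\sum_{k\ge1}\psi_kg_k.$$
In the notation of Lemma 2, the hypothesis gives $2S_{k-1}\ge D_{k-1}\ge cS_k$. The chains have bounded length, so $S_k+|p_k|\le CS_0$. Choose the integrable function
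$$\varrho(s)=C\sum_{k\ge1,\ \sigma^k(s)\le t_1}\big(\beta(\sigma^k(s))+L\big).$$
For $|g|\le\beta$ we obtain
$$\max F\ge\Big(\varrho(s)-C\sum_{k\ge1}|g_k|\Big)S_0\ge\sum_{k\ge1}p_k\,\dot y_\zeta(\sigma^k(s)).$$
Integrate over $I_0$ and apply the separation theorem in $L^1$. It follows that $(a,y_\zeta)$ lies in the uniformly closed convex hull of the pairs $(\varphi,x)$ generated by the controls $(z_0,v)$ with drift $g$.

The functions $z_0$ and their mollifications form a uniformly integrable family. Hence the pairs they generate, for all $v$ and all $|g|\le\beta$, have a common modulus of continuity. Let $Y$ be the compact convex set of triples $(\varphi,x,\zeta)$ with this modulus and with
$$|\varphi-a|\le\varepsilon,\qquad|x-y|\le\varepsilon,\qquad|\zeta|\le\varepsilon/2.$$
To a triple assign the drift $g(t)=f(t,x(t),x(\tau(t)))$, where $x=\varphi$ before $t_0$.

The proof of Lemma 3 applies unchanged to the controls $(z_0,v)$ and the matrix $A(t,v)$. It gives controls, continuous on $Y$ in $L^1$ and in measure respectively, whose pairs satisfy
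$$|\varphi'-a|<\varepsilon,\qquad|x'-y_\zeta|<\varepsilon/2.$$
Mollify all the $\varphi'$ with one kernel, and recompute $x'$. The family of derivatives is compact in $L^1$. A sufficiently narrow kernel therefore preserves both inequalities, as well as continuity on $Y$.

Put $\zeta'=\zeta-x'(t_1)+y(t_1)$. The map $(\varphi,x,\zeta)\mapsto(\varphi',x',\zeta')$ sends $Y$ into itself. A fixed point has all the required properties. ∎

**Proof of the Corollary.** If $V\subset\mathbb R$ has at least two points, the span of $\mathcal A^k$ equals the span of the words of length $k$ in $A_0,B$. Consider the pairs for which $\det B\ne0$ and the words of length $2n-1$ span all matrices. Each of these conditions defines a Zariski open set.

The second set is nonempty. Indeed, if $A_0$ is a cyclic permutation matrix and $B=e_1e_1^\top$, the words $A_0^iB^{2n-1-i-j}A_0^j$, $0\le i,j<n$, are all the matrix units. So both conditions hold outside a proper algebraic subset. They imply (a), (d) and the assertion about active functions.

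In the first case (c) is immediate. Suppose that a cone $K$ violates (b). The subspaces $K\cap(-K)$ and $K-K$ are invariant, so by (a) the cone is pointed and has interior. A matrix preserving a pointed closed convex cone with interior has its spectral radius as an eigenvalue [13]. Applied to $A_0$ or $-A_0$, this contradicts the hypothesis.

If the spectral radius of $A_0$ is less than $1$, then $A_0$ is a strict contraction in some norm, and (c) fails for small $\epsilon$. Suppose finally that $A_0$ has a nonzero simple dominant real eigenvalue, with eigenvector $e$. Choose a norm on the complementary invariant subspace in which $A_0$ has norm less than the modulus of that eigenvalue. Then $A_0$ or $-A_0$ maps the nonzero points of the cone $\{se+x:\|x\|\le s\}$, with $x$ in that subspace, into its interior. Hence (b) fails for small $\epsilon$. ∎
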